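# On the performance of affine policies for two-stage adaptive optimization: a direct proof of the geometric bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Bertsimas and Bidkhori bounded the loss from using affine policies in two-stage adaptive linear optimization when the right hand side ranges over a convex and compact subset of the nonnegative orthant. Their bound is a function of the symmetry, the translation factor and the simplex dilation factor of that set. We give a self-contained proof in two short steps, with the same hypotheses and the same constant. The proof takes an arbitrary feasible solution and adds up its constraints for at most $m+1$ scenarios, with explicit affine weights. It needs no auxiliary optimization problem, no optimal solution and no optimality theorem for simplices. We also show that the best weights of this kind determine the exact worst-case ratio for the set.

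**Keywords** Robust optimization, Affine policies, Barycentric coordinates

## 1 Introduction

Let $\mathcal U\subset\mathbb R^m_+$ be a convex and compact set with more than one point. Let $\mathbf A\in\mathbb R^{m\times n_1}$, $\mathbf B\in\mathbb R^{m\times n_2}$, $\mathbf c\in\mathbb R^{n_1}_+$ and $\mathbf d\in\mathbb R^{n_2}_+$. The two-stage adaptive problem is

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\inf_{\mathbf x,\,\mathbf y(\cdot)}\ &\sup_{\mathbf b\in\mathcal U}\ \big(\mathbf c^T\mathbf x+\mathbf d^T\mathbf y(\mathbf b)\big)\\
\text{s.t. }\ &\mathbf A\mathbf x+\mathbf B\mathbf y(\mathbf b)\ge\mathbf b,\quad \mathbf x,\mathbf y(\mathbf b)\ge\mathbf 0,\quad\forall\mathbf b\in\mathcal U.
\end{aligned}\tag{1}
$$

We write $z_{Aff}(\mathcal U)$ for the value when $\mathbf y(\cdot)$ must be affine, and $z_{Rob}(\mathcal U)$ for the value when it must be constant. An infeasible problem has value $+\infty$.

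**Approximability.** Problem (1) is hard even in special cases (Feige et al., 2007), which motivates restricted policies. For constant policies, Bertsimas et al. (2011) prove $z_{Rob}(\mathcal U)\le(1+\rho/s)\,z_{Adapt}(\mathcal U)$, where $s$ is the symmetry of $\mathcal U$ and $\rho$ is its translation factor.

**Affine Policies.** Ben-Tal et al. (2004) brought affine policies into robust optimization. Bertsimas and Goyal (2012) prove, by interpolating between vertices, that they are optimal when $\mathcal U$ is a simplex. Leclère (2026) characterizes when they are exact for every affine right hand side. Bertsimas and Bidkhori (2015, Theorem 3) introduce the simplex dilation factor $\lambda$ and prove

$$
z_{Adapt}(\mathcal U)\le z_{Aff}(\mathcal U)\le\alpha\cdot z_{Adapt}(\mathcal U),\qquad
\alpha:=\frac{\lambda\left(1+\frac\rho s\right)}{\lambda+\frac\rho s}.\tag{2}
$$

Their proof, the only one we know of, obtains an optimal affine solution of a second problem posed on an inscribed simplex and then transfers it to $\mathcal U$.

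**Combining Scenarios.** Policies that combine the decisions for finitely many scenarios are well established. They include the multipolar policies of Ben-Ameur et al. (2018) and the piecewise affine policies that Ben-Tal et al. (2020) and Thomä et al. (2023) build from dominating simplices.

Our contribution is a direct proof of (2) by such a combination. The geometric ideas come from the papers above, and the policy has the same form as that of Bertsimas and Bidkhori. The simplification is that the second problem, its solution and the transfer can all be removed, because the constraints of (1) already imply the bound through one weighted sum.

Section 2 gives the definitions and Section 3 the proof. Section 4, which the proof does not need, shows that arguing by weighted sums loses nothing. Section 5 compares the two proofs.

## 2 Geometric Properties of the Uncertainty Set

The definitions are those used by Bertsimas and Bidkhori (2015).

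### 2.1 The Symmetry

The *symmetry* $s$ is the largest number for which some $\mathbf b_0\in\mathcal U$ satisfies

$$
\mathbf b_0+s(\mathbf b_0-\mathbf b)\in\mathcal U,\qquad\forall\mathbf b\in\mathcal U.\tag{3}
$$

We fix such a *point of symmetry* $\mathbf b_0$. We have $s>0$, since any relative interior point satisfies (3) with a small positive number in place of $s$.

### 2.2 The Translation Factor

The *translation factor* is the least $\rho\ge0$ such that $\mathcal U-(1-\rho)\mathbf b_0\subset\mathbb R^m_+$, that is,

$$
\mathbf b\ge(1-\rho)\mathbf b_0,\qquad\forall\mathbf b\in\mathcal U.\tag{4}
$$

### 2.3 The Simplex Dilation Factor

The *simplex dilation factor* is the least $\lambda\ge1$ for which some simplex $S$ containing $\mathbf b_0$ satisfies

$$
S\subset\mathcal U\subset T:=\mathbf b_0+\lambda(S-\mathbf b_0).\tag{5}
$$

If $\mathcal U$ is not full-dimensional, $S$ is taken in its affine hull.

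Each point of a simplex is a unique convex combination of the vertices. The coefficients are its *barycentric coordinates*. They are affine functions of the point, because the inverse of an affine bijection is affine.

## 3 A Direct Proof of the Bound

**Theorem 1 (Bertsimas and Bidkhori (2015))** *Let $\mathcal U\subset\mathbb R^m_+$ be convex and compact, with point of symmetry $\mathbf b_0$, symmetry $s$, translation factor $\rho$ and simplex dilation factor $\lambda$. Then (2) holds for every instance of Problem (1).*

**Proof** The first inequality holds because affine policies are policies. We prove the second.

*The weights.* Let $\mathbf v_i$ be the vertices of $S$. For $\mathbf b\in\mathcal U$, let $t_i(\mathbf b)$ be its barycentric coordinates in the outer simplex $T$, so that $\mathbf b=\mathbf b_0+\lambda\big(\sum_i t_i(\mathbf b)\mathbf v_i-\mathbf b_0\big)$. Applying (4) to the point in (3) gives $(s+\rho)\mathbf b_0\ge s\mathbf b$. Hence

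$$
\sum_i t_i(\mathbf b)\mathbf v_i=\frac{\mathbf b+(\lambda-1)\mathbf b_0}{\lambda}\ \ge\ \frac1\lambda\Big(1+\frac{(\lambda-1)s}{s+\rho}\Big)\mathbf b=\frac{\mathbf b}{\alpha}.\tag{6}
$$

*The sum.* Let $\mathbf x,\mathbf y(\cdot)$ be any feasible solution of (1), with worst-case cost $z$. Put

$$
\hat{\mathbf x}:=\alpha\mathbf x,\qquad\hat{\mathbf y}(\mathbf b):=\alpha\sum_i t_i(\mathbf b)\,\mathbf y(\mathbf v_i).
$$

This policy is affine and is nonnegative on $\mathcal U$. Since $\mathbf v_i\in\mathcal U$, $t_i(\mathbf b)\ge0$ and $\sum_i t_i(\mathbf b)=1$, every $\mathbf b\in\mathcal U$ satisfies

$$
\begin{aligned}
\mathbf A\hat{\mathbf x}+\mathbf B\hat{\mathbf y}(\mathbf b)&=\alpha\sum_i t_i(\mathbf b)\big(\mathbf A\mathbf x+\mathbf B\mathbf y(\mathbf v_i)\big)\ \ge\ \alpha\sum_i t_i(\mathbf b)\mathbf v_i\ \ge\ \mathbf b,\\
\mathbf c^T\hat{\mathbf x}+\mathbf d^T\hat{\mathbf y}(\mathbf b)&=\alpha\sum_i t_i(\mathbf b)\big(\mathbf c^T\mathbf x+\mathbf d^T\mathbf y(\mathbf v_i)\big)\ \le\ \alpha z.
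\end{aligned}\tag{7}
$$

Thus $z_{Aff}(\mathcal U)\le\alpha z$. Taking the infimum over feasible solutions completes the proof. ■

Inequality (6) also explains the constant. It shows that $\alpha$ is the harmonic mean of $1$ and the static bound $1+\rho/s$, with weights $1/\lambda$ and $1-1/\lambda$.

## 4 On the Power of the Argument

The second step uses only three properties of the weights $w_i=\alpha t_i$. Define an *affine cover of $\mathcal U$ of weight $\beta$* to be a finite family of points $\mathbf v_i\in\mathcal U$ and affine functions $w_i$ such that

$$
w_i(\mathbf b)\ge0,\qquad\sum_i w_i(\mathbf b)=\beta,\qquad\sum_i w_i(\mathbf b)\mathbf v_i\ge\mathbf b,\qquad\forall\mathbf b\in\mathcal U.
$$

Given such a cover, computation (7) applied to $\hat{\mathbf x}=\beta\mathbf x$ and $\hat{\mathbf y}(\mathbf b)=\sum_i w_i(\mathbf b)\mathbf y(\mathbf v_i)$ yields $z_{Aff}(\mathcal U)\le\beta\,z_{Adapt}(\mathcal U)$ for every feasible instance. Two earlier results are special cases.

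1. If $\mathcal U$ is a simplex, its vertices and barycentric coordinates form a cover of weight $1$. This gives $z_{Aff}(\mathcal U)=z_{Adapt}(\mathcal U)$, as in Bertsimas and Goyal (2012).
2. The single point $\mathbf b_0$ with constant weight $1+\rho/s$ is a cover. The resulting policy is constant, which gives the bound of Bertsimas et al. (2011).

In fact, covers give the best bound that depends on $\mathcal U$ alone. Let $\beta(\mathcal U)$ be the infimum of their weights.

**Proposition 1** *Let $\mathcal U\subset\mathbb R^m_+$ be nonempty, convex and compact. Then $\beta(\mathcal U)$ is the least $C\ge0$ such that $z_{Aff}(\mathcal U)\le C\,z_{Adapt}(\mathcal U)$ for all feasible instances of (1), with $n_1$ and $n_2$ unrestricted.*

**Proof** By the discussion above, $C=\beta(\mathcal U)$ is valid. Conversely, let $C$ be valid, and fix $0<\varepsilon<1$ and a relative interior point $\mathbf u$ of $\mathcal U$. The compact set $(1-\varepsilon)\mathcal U+\varepsilon\mathbf u$ lies in the relative interior of $\mathcal U$. It is therefore contained in a finite union of simplices inside $\mathcal U$. Let $\mathbf v_1,\dots,\mathbf v_N$ be all their vertices, and take

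$$
\mathbf A=\mathbf 0,\qquad\mathbf c=\mathbf 0,\qquad\mathbf B=[\mathbf v_1\ \cdots\ \mathbf v_N],\qquad\mathbf d=(1,\dots,1)^T.
$$

For each $\mathbf b\in\mathcal U$ there is a probability vector $\mathbf p$ with $\mathbf B\mathbf p=(1-\varepsilon)\mathbf b+\varepsilon\mathbf u\ge(1-\varepsilon)\mathbf b$. Choosing $\mathbf y(\mathbf b)=\mathbf p/(1-\varepsilon)$ shows that $z_{Adapt}(\mathcal U)\le1/(1-\varepsilon)$.

So for any $\beta>C/(1-\varepsilon)$ there is a feasible affine policy $\mathbf w(\cdot)$ with $\sum_i w_i(\mathbf b)\le\beta$ on $\mathcal U$. Add the nonnegative affine function $\beta-\sum_i w_i$ to $w_1$. Since $\mathbf v_1\ge\mathbf 0$, the result is a cover of weight $\beta$. Hence $\beta(\mathcal U)\le C/(1-\varepsilon)$, and we let $\varepsilon\to0$. ■

## 5 Comparison with the Original Proof

Table 1 lists the steps of the original proof, in its own numbering, and what becomes of each.

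| Step in Bertsimas and Bidkhori (2015) | In Section 3 |
|---|---|
| Quote the domination of $\mathcal U$ by a multiple of $\mathbf b_0$ (Lemma 3) | Proved by substituting (3) into (4) |
| Rewrite $1+\rho/s$ in terms of $\alpha$ and $\lambda$ to dominate $\mathbf b$ (Lemma 6) | Line (6), which produces $\alpha$ |
| Pose the problem on $S$ and quote the existence of an optimal affine solution (Theorem 2) | Not needed: any feasible solution on $\mathcal U$ is evaluated at the $\mathbf v_i$ |
| Recenter that solution at $\mathbf b_0$ and show that its intercept is nonnegative | Not needed |
| Carry the sign constraints, the covering constraints and the cost through a change of variables | The weighted sum (7) |
| Compare $z_{Aff}(S)$, $z_{Adapt}(S)$ and $z_{Adapt}(\mathcal U)$ | Not needed |

**Table 1** The steps of the two proofs.

The saving does not come from leaving work to a reference. The simplex theorem that the original proof quotes is itself proved by an interpolation like (7). Written out in full, that proof therefore builds and verifies two affine policies, first on $S$ and then on $\mathcal U$. Pairing the coordinates of the outer simplex with the decisions at the vertices of the inner one requires only one policy and one verification. Beyond the argument for a simplex, the general theorem then costs only inequality (6).

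The ingredients that remain are due to earlier authors. The inequality $(s+\rho)\mathbf b_0\ge s\mathbf b$ is from Bertsimas et al. (2011), and interpolation between vertices is from Bertsimas and Goyal (2012). The idea of contracting towards $\mathbf b_0$ and rescaling, expressed by (6), is from Bertsimas and Bidkhori (2015). If $\mathbf x$ and the $\mathbf y(\mathbf v_i)$ are taken from their optimal solution on $S$, our formula returns their policy.

## 6 Concluding Remarks

The bound (2) follows from one inequality about the uncertainty set and one weighted sum of constraints. The proof never uses the extremality of $s$, $\rho$ or $\lambda$, or the condition $\mathbf b_0\in S$. It therefore applies to any point $\mathbf b_0$, simplex $S$ and numbers $s>0$, $\rho\ge0$, $\lambda\ge1$ satisfying (3)–(5). By Proposition 1, improving the bound for a given set, uniformly over instances, is equivalent to finding an affine cover of smaller weight.
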